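\documentclass[conference]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{bm}
\usepackage{cite}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\allowdisplaybreaks[1]

\newcommand{\E}{\mathbb{E}}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\ip}[2]{\langle #1,\, #2 \rangle}
\newcommand{\tth}{\bm{\theta}}
\newcommand{\tths}{\bm{\theta}^\star}
\newcommand{\Dth}{\Delta\bm{\theta}}
\newcommand{\ee}{\bm{e}}
\newcommand{\dd}{\bm{\delta}}
\newcommand{\gr}{\bm{g}}
\newcommand{\hh}{\bm{h}}
\newcommand{\pp}{\bm{\psi}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{A Short Proof of the Convergence Bound for Age-Aware Edge-Blind Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}
We give a short, self-contained proof of the convergence bound of Elshazly and Arafa for age-aware edge-blind over-the-air federated learning. The original argument combines a compression inequality with two lemmas from the analysis of blind federated edge learning. Ours computes one Gaussian variance, observes that each coordinate is either updated or left alone, and adds three strong convexity inequalities. It works for every selection rule and yields a smaller bound, with no compression term, no heterogeneity term, and no term cubic in the number of local steps. The published bound follows for all parameter values under two conventions implicit in its derivation: the clients carry equal weights, and the gradient bound applies to the stochastic gradients. Two examples show that the published statement is false in general if either convention is dropped. We also show that neither is needed when the server has at least two antennas and at most one eighth of the coordinates are transmitted.
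\end{abstract}

\section{Introduction}

In federated learning (FL) \cite{mcmahan}, clients train a common model on their own data, and a parameter server (PS) averages their updates. On a wireless uplink, the channel itself can form this average when the clients transmit simultaneously. Such over-the-air (OTA) aggregation is called \emph{edge-blind} if the clients have no channel state information (CSI). Amiri \emph{et al.} \cite{blind} showed that a multiple-antenna PS can compensate for the missing CSI. A separate line of work reduces the number of transmitted coordinates, selecting them by magnitude and at random \cite{rtopk}, or by magnitude and age \cite{ragek,ageaware}.

The work closest to ours is that of Elshazly and Arafa \cite{EA}, who combine the receiver of \cite{blind} with the AgeTop-$k$ rule of \cite{ageaware} and bound the expected loss after $T$ rounds \cite[Theorem~1]{EA}. Their proof sketch, which is the only argument for this bound that we know of, compares the new model with an error-free one and estimates three resulting terms. It imports the compression inequality of \cite{ragek}, the channel error estimate \cite[Lemma~1]{blind}, and the estimate for local stochastic gradient descent (SGD) \cite[Lemma~2]{blind}.

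In this paper, we prove the bound without these three results. The compression analysis turns out to be unnecessary: an unselected coordinate keeps its old error, and the factor $2$ already present in the bound pays for it. The local SGD analysis reduces to one inequality whose heterogeneity term averages to zero. The channel analysis reduces to the variance of a product of two Gaussians, with no splitting into signal, interference and noise.

The tools are classical. The variance formula is a case of the complex Gaussian moment theorem \cite{reed}. Adding convexity inequalities around a cycle is the idea of cyclic monotonicity \cite{rockafellar}; a related three-point inequality, which also uses smoothness, is \cite[Lemma~5]{scaffold}. The average distance of the clients from the optimum also serves as a potential in \cite{patel}. That a gradient bound controls the distance to the optimum is noted in \cite[Appendix~B.1]{rakhlin}.

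One qualification is necessary. Read literally, \cite[Theorem~1]{EA} is false for some parameter values (Section~\ref{sec:examples}). Its derivation treats the uniform average of the updates as a step for the weighted global loss. It also takes its lemmas from \cite{blind}, where the constant $G$ bounds the \emph{stochastic} gradients, while assuming this bound only for the true gradients. Theorem~\ref{thm:main}, our main result, proves the published bound over its whole parameter range when the weights are equal and $G$ has the meaning it has in \cite{blind}. Theorem~\ref{thm:sparse} is a supplement that proves the literal statement in the multiple-antenna, high-compression regime for which the scheme was designed.

\section{System Model}

We recall the learning and communication models of \cite{EA}, keeping their notation. All norms are Euclidean.

\subsection{Federated Learning Model}

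Client $m\in[M]$ holds $B_m$ samples, whose average loss is $F_m:\mathbb{R}^d\to\mathbb{R}$. With $B=\sum_m B_m$, the global loss is
\begin{equation}
F(\tth)=\sum_{m=1}^M\frac{B_m}{B}F_m(\tth),
\end{equation}
with minimizer $\tths$ and minimum $F^\ast$. The initial model $\tth(0)$ is fixed. In round $t$, client $m$ starts from $\tth_m^1(t)=\tth(t)$ and computes, for $i\in[\tau]$,
\begin{equation}
\tth_m^{i+1}(t)=\tth_m^i(t)-\eta(t)\nabla F_m\big(\tth_m^i(t),\xi_m^i(t)\big).
\label{eq:sgd}
\end{equation}
Given the past, the gradient on the mini-batch $\xi_m^i(t)$ has mean $\nabla F_m(\tth_m^i(t))$. The local update is $\Dth_m(t)=\tth_m^{\tau+1}(t)-\tth(t)$, and we write $\Dth(t)=\frac1M\sum_m\Dth_m(t)$.

\subsection{Age-Aware Over-the-Air Communication Model}

The PS stores in a buffer the last update received for each coordinate. Before round $t$, AgeTop-$k$ takes the $r$ buffer entries of largest magnitude and retains the $k$ oldest among them, where $k\le r\le d$ and $k$ is even. Let $\bm S(t)$ be the diagonal $0$--$1$ matrix marking these coordinates. Our proofs apply to any rule that fixes $k$ coordinates before the round starts.

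Client $m$ uses the $k$ selected entries of $\Dth_m(t)$ as the real and imaginary parts of a vector $\bm c_m(t)\in\mathbb{C}^{k/2}$. It transmits $\alpha_t\bm c_m(t)$, where $\alpha_t>0$ enforces the power constraint. Antenna $n\in[N]$ of the PS observes
\begin{equation}
\bm y_n(t)=\alpha_t\sum_{m=1}^M\hh_{m,n}(t)\odot\bm c_m(t)+\bm z_n(t).
\end{equation}
The entries of $\hh_{m,n}(t)$ are $\mathcal{CN}(0,\sigma_h^2)$ and those of $\bm z_n(t)$ are $\mathcal{CN}(0,\sigma_z^2)$. As in \cite{blind}, these vectors are independent of one another and of everything computed before the transmission. Maximum-ratio combining (MRC) produces
\begin{equation}
\bm y(t)=\frac{1}{\alpha_tM\sigma_h^2N}\sum_{n=1}^N\Big(\sum_{m=1}^M\hh_{m,n}(t)\Big)^{\!*}\odot\bm y_n(t).
\label{eq:mrc}
\end{equation}
The PS obtains $\tth(t+1)$ by adding the real and imaginary parts of $\bm y(t)$ to the corresponding coordinates of $\tth(t)$.

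\section{Convergence Analysis}

We first list the assumptions, and then state and prove the bound.

\subsection{Preliminaries}

The following are the first four assumptions of \cite{EA}. They are imposed for all $m\in[M]$, $i\in[\tau]$, $t\ge0$ and $\bm v,\bm w\in\mathbb{R}^d$.

\noindent\textbf{Assumption 1} (smoothness)\textbf{:}
\begin{equation*}
F_m(\bm v)-F_m(\bm w)\le\ip{\bm v-\bm w}{\nabla F_m(\bm w)}+\tfrac L2\norm{\bm v-\bm w}^2.
\end{equation*}

\noindent\textbf{Assumption 2} (strong convexity, with $\mu>0$)\textbf{:}
\begin{equation*}
F_m(\bm v)-F_m(\bm w)\ge\ip{\bm v-\bm w}{\nabla F_m(\bm w)}+\tfrac \mu2\norm{\bm v-\bm w}^2.
\end{equation*}

\noindent\textbf{Assumption 3} (bounded gradients)\textbf{:}
\begin{equation*}
\E\norm{\nabla F_m(\tth_m^i(t))}^2\le G^2.
\end{equation*}

\noindent\textbf{Assumption 4} (bounded variance)\textbf{:}
\begin{equation*}
\E\norm{\nabla F_m(\tth_m^i(t),\xi_m^i(t))-\nabla F_m(\tth_m^i(t))}^2\le\sigma^2.
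\end{equation*}

Assumption~5 of \cite{EA} bounds by $\beta\ge1$ the ratio of the largest to the $r$-th largest magnitude in the buffer. We do not need it.

\smallskip
\noindent\textbf{Definition:} Let $H\ge0$ be any constant with $G^2\le H^2\le G^2+\sigma^2$ such that, for all $m$, $i$ and $t$,
\begin{equation}
\E\norm{\nabla F_m(\tth_m^i(t),\xi_m^i(t))}^2\le H^2.
\end{equation}
By unbiasedness, $H^2=G^2+\sigma^2$ is always allowed. Under \cite[Assumption~3]{blind}, one may take $H=G$. We also set
\begin{equation}
\eps(t)\triangleq\E\norm{\tth(t)-\tths}^2,\quad
Z(t)\triangleq\frac{\sigma_z^2k}{2\alpha_t^2NM\sigma_h^2}.
\end{equation}
If $\alpha_t$ depends on the local updates, then $\alpha_t^{-2}$ in $Z(t)$ stands for its expectation.

\smallskip
Since $\Dth_m(t)$ is a sum of $\tau$ steps, and since strong convexity gives $\mu\norm{\tth-\tths}\le\norm{\nabla F(\tth)}$, Jensen's inequality yields
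\begin{equation}
\E\norm{\Dth_m(t)}^2\le\eta^2(t)\tau^2H^2,\qquad \mu^2\eps(t)\le G^2.
\label{eq:basic}
\end{equation}

\subsection{Convergence Rate}

The bound of \cite[Theorem~1]{EA} is
\begin{align}
&\E[F(\tth(T))]-F^\ast\le\frac L2\,\eps(T)\notag\\
&\quad\le\frac L2\bigg(\eps(0)\prod_{i=0}^{T-1}D(i)+\sum_{j=0}^{T-1}Q(j)\prod_{i=j+1}^{T-1}D(i)\bigg),
\label{eq:bound}
\end{align}
where, abbreviating $\eta(t)$ to $\eta$ from now on,
\begin{align}
D(t)&=2\big[1-\mu\eta\big(\tau-\eta(\tau-1)\big)\big],\\
Q(t)&=2(1-\gamma)\eta^2\tau^2(G^2+\sigma^2)+\frac{\eta^2\tau^2G^2}{N}+Z(t)\notag\\
&\quad+2\big(1+\mu(1-\eta)\big)\eta^2G^2\,\frac{\tau(\tau-1)(2\tau-1)}{6}\notag\\
&\quad+2\eta^2\big((\tau^2+\tau-1)G^2+4\eta(\tau-1)\Gamma\big).
\end{align}
Here $\Gamma=F^\ast-\sum_m\frac{B_m}{B}\min F_m\ge0$ measures heterogeneity, and $\gamma=k/(k+(r-k)\beta+d-r)\le k/d$. For $\eta\le1$, discarding nonnegative terms leaves
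\begin{equation}
Q(t)\ge\eta^2\tau^2\big[2(1-\gamma)H^2+\big(2+\tfrac1N\big)G^2\big]+Z(t).
\label{eq:Qlow}
\end{equation}

\begin{theorem}\label{thm:main}
Suppose that Assumptions~1--4 hold, that $B_1=\dots=B_M$, and that $0<\eta(t)\le\min\{1,\frac1{\mu\tau}\}$ for all $t$. Then \eqref{eq:bound} holds with $D$ and $Q$ replaced by
\begin{align}
D_0(t)&=2(1-\mu\eta\tau),\\
Q_0(t)&=\eta^2\big[\big(\tau+\tfrac{\tau^2}{N}\big)H^2+2\tau(\tau-1)G^2\big]+Z(t).
\end{align}
It holds with $D$ and $Q$ themselves if $H=G$, and also, for any $H$, if $2(1-\gamma)\ge\frac1\tau+\frac1N$.
\end{theorem}

\begin{proof}
Fix a round $t$ and omit it from the notation. Let
\begin{equation*}
\ee=\tth-\tths,\quad \dd_m^i=\tth_m^i-\tth,\quad \gr_m^i=\nabla F_m(\tth_m^i).
\end{equation*}

\emph{Step 1: The channel.} Condition on everything before the transmission. On each subcarrier, \eqref{eq:mrc} is the average of $N$ independent copies of $p^*q/(M\sigma_h^2)$, where
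\begin{equation*}
p=\sum_m h_m,\qquad q=\sum_m h_mc_m+z/\alpha_t
\end{equation*}
are jointly circular Gaussian. For such a pair, $\operatorname{Var}(p^*q)=\E|p|^2\,\E|q|^2$.\footnote{Write $q=\lambda p+q'$ with $q'$ centered and independent of $p$. Then $\lambda|p|^2$ and $p^*q'$ are uncorrelated. Since $|p|^2$ is exponential, their variances are $|\lambda|^2(\E|p|^2)^2$ and $\E|p|^2\,\E|q'|^2$, which sum to $\E|p|^2\,\E|q|^2$.} The output therefore has mean $\frac1M\sum_mc_m$ and variance $\frac1{NM}\big(\sum_m|c_m|^2+\sigma_z^2/(\alpha_t^2\sigma_h^2)\big)$. Adding the variances of the $k/2$ subcarriers and using \eqref{eq:basic}, we get
\begin{equation}
\eps(t+1)\le\E\norm{\ee+\bm S\Dth}^2+\frac{\eta^2\tau^2H^2}{N}+Z(t).
\label{eq:channel}
\end{equation}

\emph{Step 2: The selection.} Each coordinate of $\ee+\bm S\Dth$ equals the corresponding coordinate of $\ee$ or of $\ee+\Dth$. As $\ee+\Dth$ is the average of the vectors $\ee+\dd_m^{\tau+1}$, it follows that
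\begin{equation}
\norm{\ee+\bm S\Dth}^2\le\norm{\ee}^2+\frac1M\sum_m\norm{\ee+\dd_m^{\tau+1}}^2.
\label{eq:mask}
\end{equation}

\emph{Step 3: The local steps.} By \eqref{eq:sgd} and unbiasedness,
\begin{align}
\E\norm{\ee+\dd_m^{i+1}}^2&\le\E\norm{\ee+\dd_m^i}^2+\eta^2H^2\notag\\
&\quad-2\eta\,\E\ip{\ee+\dd_m^i}{\gr_m^i}.
\label{eq:step}
\end{align}
Add the inequalities of Assumption~2 for $(\bm v,\bm w)=(\tths,\tth_m^i)$, $(\tth_m^i,\tth)$ and $(\tth,\tths)$. The function values cancel, and the quadratic terms sum to $\mu(\norm{\ee}^2+\ip{\dd_m^i}{\ee}+\norm{\dd_m^i}^2)$. Dropping $\mu\norm{\dd_m^i}^2$ gives
\begin{align}
\ip{\ee+\dd_m^i}{\gr_m^i}&\ge\mu\norm{\ee}^2+\ip{\ee}{\nabla F_m(\tths)}\notag\\
&\quad+\ip{\dd_m^i}{\gr_m^1+\mu\ee}.
\label{eq:cycle}
\end{align}
The weights are equal, so the middle term averages over $m$ to $\ip{\ee}{\nabla F(\tths)}=0$. The vector $\gr_m^1+\mu\ee$ is determined before the round, and its root mean square norm is at most $2G$ by Assumption~3 and \eqref{eq:basic}. Hence, by unbiasedness and the Cauchy--Schwarz inequality, the last term has expectation
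\begin{equation*}
-\eta\sum_{l<i}\E\ip{\gr_m^l}{\gr_m^1+\mu\ee}\ge-2\eta(i-1)G^2.
\end{equation*}
Substituting into \eqref{eq:step}, summing over $i\in[\tau]$ and averaging over $m$, we obtain
\begin{align}
\frac1M\sum_m\E\norm{\ee+\dd_m^{\tau+1}}^2&\le(1-2\mu\eta\tau)\eps(t)+\eta^2\tau H^2\notag\\
&\quad+2\eta^2\tau(\tau-1)G^2.
\label{eq:local}
\end{align}

Together, \eqref{eq:channel}, \eqref{eq:mask} and \eqref{eq:local} give
\begin{equation*}
\eps(t+1)\le D_0(t)\eps(t)+Q_0(t).
\end{equation*}
Since $D_0(t)\ge0$, iterating proves the second inequality in \eqref{eq:bound} with $D_0$ and $Q_0$. The first follows from Assumption~1 and $\nabla F(\tths)=\bm 0$. Finally, $D_0(t)\le D(t)$, and \eqref{eq:Qlow} together with $\tau+2\tau(\tau-1)\le2\tau^2$ gives
\begin{equation*}
Q_0(t)-Q(t)\le\eta^2\tau^2\big[\tfrac1\tau+\tfrac1N-2(1-\gamma)\big](H^2-G^2),
\end{equation*}
which is nonpositive in both stated cases.
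\end{proof}

\noindent\textbf{Remark 1:} The argument in \cite{EA} assumes that selection loses at most a fraction $1-\gamma$ of the energy of the update. In \cite{ragek}, where this inequality originates, the candidate coordinates are chosen from the vector being compressed. Here they are chosen from a buffer of past updates, so the current update can be missed entirely. Inequality \eqref{eq:mask} is valid in that case too.

\smallskip
The next result, which is not needed for Theorem~\ref{thm:main}, allows unequal weights. It uses only Step~1 and \eqref{eq:basic}.

\begin{theorem}\label{thm:sparse}
Keep the hypotheses of Theorem~\ref{thm:main}, but let $B_1,\dots,B_M$ be arbitrary. Then \eqref{eq:bound} holds with $D$ and $Q$ replaced by $D_0$ and
\begin{equation}
Q_1(t)=\eta^2\tau^2\big[\tfrac{11}{4}G^2+\big(1+\tfrac1N\big)H^2\big]+Z(t).
\end{equation}
It holds with $D$ and $Q$ themselves if $N\ge2$ and $\gamma\le1/8$, and in particular if $N\ge2$ and $k\le d/8$.
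\end{theorem}

\begin{proof}
If $G=0$, then $\eps\equiv0$ by \eqref{eq:basic}, so assume $U\triangleq\eta\tau G>0$. Since $\bm S\ee$ is determined before the round, unbiasedness and the Cauchy--Schwarz inequality give $\E\ip{\bm S\ee}{\Dth}\le U\sqrt{\eps(t)}$. Expanding the square in \eqref{eq:channel} then yields
\begin{equation*}
\eps(t+1)\le\big(\sqrt{\eps(t)}+U\big)^2+R,
\end{equation*}
where $R=(1+\frac1N)\eta^2\tau^2H^2-U^2+Z(t)\ge0$. Also, $\eps(t+1)\le U^2/(\mu\eta\tau)^2$ by \eqref{eq:basic}. Thus $\eps(t+1)\le\omega^2U^2+R$ for
\begin{equation*}
\omega=\min\big\{1+\sqrt{\eps(t)}/U,\ 1/(\mu\eta\tau)\big\}\ge1.
\end{equation*}
The definition of $\omega$ gives $D_0(t)\eps(t)\ge2(1-1/\omega)(\omega-1)^2U^2$. Moreover,
\begin{equation*}
\omega^2-\frac{2(\omega-1)^3}{\omega}=\frac{15}{4}-\frac{\omega(\omega-3)^2+\frac34\omega-2}{\omega}\le\frac{15}4,
\end{equation*}
because the last numerator is at least $(\omega-3)^2+\frac34\omega-2=(\omega-\frac{21}8)^2+\frac7{64}$. Therefore
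\begin{equation*}
\eps(t+1)-D_0(t)\eps(t)\le\tfrac{15}4U^2+R=Q_1(t),
\end{equation*}
and we iterate as before. If $\gamma\le1/8$ and $N\ge2$, then \eqref{eq:Qlow} gives $Q(t)-Q_1(t)\ge\eta^2\tau^2(\frac34-\frac1N)(H^2-G^2)\ge0$.
\end{proof}

\section{Examples and Discussion}\label{sec:examples}

We now show that neither $H=G$ nor equality of the weights can be omitted if \eqref{eq:bound} is to hold with $D$ and $Q$ for all parameter values. In both examples, a sample $\bm b$ has loss $\frac12\norm{\tth-\bm b}^2$. Hence $L=\mu=1$, and the first inequality in \eqref{eq:bound} is an equality. We take $\tau=1$, $k=r=2$ and $\sigma_z=0$, so that $\gamma=2/d$ and the value of $\alpha_t$ is irrelevant. The initial buffer is the unit vector $\pp=(1,1,0,\dots,0)/\sqrt2$.

We first consider the gradient bound. A single client holds the samples $\pm\pp$ and draws one uniformly in each round, so $\tths=\bm0$ and $\sigma=1$. Let $\tth(0)=\bm0$, and let $\eta\le1/2$ be constant. With $M=1$, MRC multiplies the update by a positive, continuously distributed scalar with mean $1$ and second moment $\kappa=1+1/N$. Almost surely, the buffer therefore remains a nonzero multiple of $\pp$, and Assumption~5 holds with $\beta=1$. We have
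\begin{align*}
\eps(t+1)&=(1-2\eta+\kappa\eta^2)\eps(t)+\kappa\eta^2\\
&\le(1-\eta)\eps(t)+2\eta^2.
\end{align*}
By induction, $\eps(t)\le2\eta$, so Assumption~3 holds for all $t$ with $G^2=2\eta$. At $T=1$, the bound \eqref{eq:bound} would require
\begin{equation*}
\big(1+\tfrac1N\big)\eta^2=\eps(1)\le Q(0)\le\big(2(1-\gamma)+10\eta\big)\eta^2.
\end{equation*}
This fails for small $\eta$ whenever $2(1-\gamma)<1+1/N$, for instance when $N=1$ or $d\le4$. Within this family, the last condition of Theorem~\ref{thm:main} is thus necessary as well as sufficient.

Next, we consider the weights, using a run of one round. Let $d=2$, $M=N=n\ge2$, $\eta=1/2$ and $\tth(0)=\pp$. Client~$1$ holds $3n(n-1)$ copies of $-\pp/n$, and every other client holds one copy of $3\pp$. Then $\tths=\bm0$, $\sigma=0$ and $\gamma=1$, and the buffer used in the round satisfies Assumption~5. The update of client~$1$ is $-\frac12(1+\frac1n)\pp$, and all other updates equal $\pp$. By Step~1, the channel error has variance at most $1/n$, so $\tth(1)\to2\pp$ in mean square as $n\to\infty$. Consequently, Assumption~3 holds at both $\tth(0)$ and $\tth(1)$ with $G^2=H^2=4+o(1)$. However,
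\begin{equation*}
\eps(1)\to4,\qquad D(0)\eps(0)+Q(0)\to1+2=3,
\end{equation*}
so \eqref{eq:bound} fails for large $n$.

We do not classify every remaining parameter choice for which the literal statement holds. In all of them, Theorem~\ref{thm:sparse} provides a valid bound of the same form.

The proof also clarifies what \eqref{eq:bound} says. Under the two conventions, the compression term in $Q$ can be deleted for every selection rule. The bound therefore does not by itself explain the benefit of a larger $k$, or of AgeTop-$k$, observed in the experiments of \cite{EA}. In addition, $D(t)\ge D_0(t)>1$ when $\mu\eta\tau<1/2$, so neither the published bound nor ours contracts at small learning rates.

\section{Conclusion}

The convergence bound for age-aware edge-blind OTA FL follows from a Gaussian variance, a coordinatewise comparison, and a sum of three strong convexity inequalities. This argument removes the compression assumption and the heterogeneity term, and reduces the dependence on the number of local steps from cubic to quadratic. It also identifies two conventions that the published statement needs in general, though not when $N\ge2$ and $k\le d/8$. A bound that contracts at small learning rates would have to use how often the selection rule visits each coordinate, and we leave this open.

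\end{document}
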